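# Partially Optimal Routing with Many Entry and Exit Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—In partially optimal routing, users choose interdomain routes selfishly and each provider minimizes total latency in its own subnetwork. Acemoglu, Johari, and Ozdaglar showed that, for affine and polynomial latencies, this has the same worst-case efficiency as selfish routing if every subnetwork has one entry and one exit. We allow any number of entries and exits, assuming that providers deliver traffic to the exit its users select. For polynomials of degree at most $d$ with nonnegative coefficients, we determine the exact worst-case efficiency as a function of one parameter of the equilibrium, its *disparity*. Disparity one includes the single entry-exit case and gives the earlier bound. With unrestricted disparity, the worst-case ratio of equilibrium cost to optimal cost is exactly $(d+1)^{d+1}$, which is 4 for affine latencies. We also find the exact unrestricted ratio for every class of standard (differentiable, semiconvex) latencies containing the constants. For these classes, local revenue-neutral charges restore the selfish routing bound, and no charges that are revenue-neutral in each subnetwork guarantee more.**

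***Index Terms*—Traffic engineering, selfish routing, price of anarchy, cost sharing.**

## I. Introduction

Two kinds of decision determine the path of a packet through the Internet. Overlay applications select the domains to cross and the points at which to cross them. Each provider then spreads the resulting traffic over its own links. Neither side aims at the performance of the network as a whole.

Acemoglu, Johari, and Ozdaglar [1] modeled this interaction as *partially optimal routing* (POR). Their main theorem states that, with affine latencies, the optimal cost is at least $3/4$ of the POR cost. They also give an extension to polynomials. These are the constants known for selfish routing [2]–[4]. Their proof replaces each subnetwork by one link, so it requires a single entry and a single exit.

Actual domains have many border routers. For this case, [1] gives bounds for two special structures and an example with unbounded loss. In that example the provider decides where traffic leaves its subnetwork, so no general guarantee is possible when providers have this freedom. We study the usual traffic engineering problem, in which the provider takes its entry-exit traffic matrix as given. We obtain three results.

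First, for polynomials of degree at most $d$ with nonnegative coefficients, we find the exact worst-case efficiency in terms of the *disparity* $\kappa\in[1,d+1]$ of the equilibrium (Theorem 1). Disparity measures how far the latency of an entry-exit pair can exceed a share proportional to its marginal cost. For affine latencies, the worst-case ratio of optimal cost to POR cost is

$$1-\kappa^2/4\quad(1\le\kappa\le\sqrt2),\qquad\quad 1/\kappa^2\quad(\sqrt2\le\kappa\le2).$$

Single entry-exit subnetworks have $\kappa=1$, which recovers the $3/4$ bound of [1]. Arbitrary subnetworks give exactly $1/4$, and $(d+1)^{-(d+1)}$ in degree $d$.

Second, we find the exact worst case for every class of standard latencies (defined in Section II) that contains the constants (Theorem 2). For such a class, POR has bounded loss if and only if selfish routing does.

Third, for standard latencies the original constants can be restored on arbitrary subnetworks (Theorem 3). Each provider continues to route optimally and posts charges and rebates that sum to zero. For $d=4$, this lowers the worst-case ratio of equilibrium cost to optimal cost from $3125$ to about $2.15$.

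Conflicts between traffic engineering and overlay routing or server selection are studied in [5]–[7]. Our equilibrium notion is of the kind used by DiPalantino and Johari [8], who prove existence and give conditions for bounded efficiency loss. We are not aware of an earlier exact bound for delay-minimizing providers with general subnetworks and users who respond to delay.

The closest quantitative work concerns approximate equilibria. With degree-$d$ latencies, optimal routing uses paths at most $d+1$ times slower than the fastest one [9]. The guarantee $(d+1)^{-(d+1)}$ can therefore also be derived by the method of Christodoulou, Koutsoupias, and Spirakis [10]; see [11], [12] for later developments. That argument does not show that optimizing providers can cause such a loss. It also cannot detect disparity: an optimally routed two-link network has disparity one, although its path latencies may differ by the factor $d+1$. Our guarantees use the variational method of [4], and the duality step in Theorem 2 follows the approach to tightness in [13]. The charges in Theorem 3 apply Wang's proportionally adjusted marginal pricing [14], a cost-sharing rule that he characterized axiomatically. Our contribution there is the efficiency guarantee.

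Section II sets up the model. Section III shows how a second entry point harms performance. Sections IV and V treat polynomial and general latencies, Section VI treats charges, and Section VII concludes.

## II. Preliminaries: Routing Paradigms

Let $G=(V,A)$ be a finite directed network, with parallel links allowed. Each link $j$ has a latency function $l_j$ on $[0,\infty)$. All latencies in this paper are *standard*: $l$ is nonnegative, nondecreasing, and continuous, and $xl(x)$ is convex and continuously differentiable. An example is the class $\mathcal L_d$ of polynomials with nonnegative coefficients and degree at most $d$, where $d\ge1$.

The *marginal cost* is $l^*(x)=(xl(x))'$. Convexity gives

$$yl(y)\ge xl(x)+l^*(x)(y-x),\qquad x,y\ge0. \tag{1}$$

We have $l^*(0)=l(0)$, and taking $y=0$ shows that $l^*\ge l$. If $x>0$ and $l(x)=0$, then $x$ minimizes $xl(x)$, so $l^*(x)=0$. Hence

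$$xl(x)=0\quad\Longrightarrow\quad l^*(x)=l(x)=l(0). \tag{2}$$

The links are partitioned into *subnetworks* $A^h$, which may share nodes. Subnetwork $h$ has a finite set $K^h$ of entry-exit *pairs*. Each pair $k\in K^h$ has a nonempty set $P_k$ of paths in $A^h$ from its entry to its exit. A link that no provider manages is a subnetwork by itself.

There are finitely many *commodities*, each with a source, a destination, a demand, and a finite nonempty set of routes. A *route* is a sequence of distinct pairs leading from the source to the destination.

A *flow* assigns each demand to its routes and specifies a probability distribution $\pi_k$ on each $P_k$. If $f_k$ is the traffic on routes containing $k$, the link loads are

$$x_j=\sum_k f_k\sum_{p\in P_k:\,j\in p}\pi_k(p).$$

We call $f$ the *traffic matrix*, and $(f_k,\pi_k)_{k\in K^h}$ the *state* of subnetwork $h$. We refer to a flow by its load vector $\mathbf x$.

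### A. Socially Optimal Routing

Write $C^h(\mathbf x)=\sum_{j\in A^h}x_jl_j(x_j)$ and $C(\mathbf x)=\sum_hC^h(\mathbf x)$. A social optimum $\mathbf x^{SO}$ minimizes $C$ over all flows. The *efficiency* of $\mathbf x$ is $C(\mathbf x^{SO})/C(\mathbf x)$, taken to be one if $C(\mathbf x)=0$.

### B. Selfish Routing

In a Wardrop equilibrium $\mathbf x^{WE}$, users choose both routes and internal paths to minimize latency. These equilibria are the minimizers of $\sum_j\int_0^{x_j}l_j$, and they all have the same cost [15]. For a class $\mathcal L$, let

$$\beta(\mathcal L)=\sup\frac{y\,(l(x)-l(y))}{xl(x)}.$$

The supremum is over *admissible triples* $(l,x,y)$, meaning $l\in\mathcal L$, $xl(x)>0$, and $y\ge0$. We assume throughout that $\mathcal L$ contains a nonzero function. Then $0\le\beta(\mathcal L)\le1$, and by the definition and (2),

$$yl(x)\le yl(y)+\beta(\mathcal L)\,xl(x),\qquad l\in\mathcal L,\ x,y\ge0. \tag{3}$$

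Wardrop equilibria have efficiency at least $1-\beta(\mathcal L)$ [3], [4]. If $\mathcal L$ contains the nonnegative constants, this value is approached by *Pigou networks*, which have demand $x$ and two parallel links with latencies $l(\cdot)$ and the constant $l(x)$. For polynomials,

$$\beta_d:=\beta(\mathcal L_d)=d(d+1)^{-(d+1)/d}=\max_{0\le\theta\le1}\theta^{1/d}(1-\theta). \tag{4}$$

### C. Partially Optimal Routing

Given a flow $\mathbf x$, put $m_j=l_j^*(x_j)$. The *effective latency* and the *marginal cost* of pair $k$ are

$$c_k=\sum_{p\in P_k}\pi_k(p)\sum_{j\in p}l_j(x_j),\qquad \mu_k=\min_{p\in P_k}\sum_{j\in p}m_j.$$

A state is *optimized* if each $\pi_k$ is supported on paths attaining $\mu_k$. For the pairs with $f_k>0$, these are the necessary and sufficient conditions for minimizing $C^h$ at the given traffic matrix. An unused pair is assigned paths on which additional traffic is cheapest for the provider.

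**Definition 1** A flow is a *POR equilibrium* if every subnetwork is in an optimized state and every commodity uses only routes $r$ that minimize $\sum_{k\in r}c_k$.

If a subnetwork has one pair, then $c_k$ is its optimal cost divided by $f_k$, extended by continuity to $f_k=0$. This is the effective latency of [1].

Let $M^h=\sum_{j\in A^h}x_jm_j$. In an optimized state, the definitions and $l\le l^*$ give

$$c_k\le\mu_k,\qquad \sum_{k\in K^h}f_kc_k=C^h(\mathbf x),\qquad \sum_{k\in K^h}f_k\mu_k=M^h. \tag{5}$$

Let $\mathbf y$ be any other flow, with traffic matrix $g$. Since $\mu_k$ is a minimum over paths,

$$\sum_{k\in K^h}g_k\mu_k\le\sum_{j\in A^h}y_jm_j. \tag{6}$$

If $\mathbf x$ is a POR equilibrium, its routes are shortest for the lengths $c_k$, so

$$C(\mathbf x)=\sum_kf_kc_k\le\sum_kg_kc_k. \tag{7}$$

**Lemma 1** A POR equilibrium exists.

*Proof:* If $Z\subset\mathbb R^n$ is nonempty, compact, and convex, and $F:Z\to\mathbb R^n$ is continuous, then some $z\in Z$ satisfies $F(z)\cdot(z'-z)\ge0$ for all $z'\in Z$ [16]. Let $Z$ be the product of the simplices of route flows and of distributions $\pi_k$. Let the coordinate of $F$ be $\sum_{k\in r}c_k$ for a route $r$, and $\sum_{j\in p}m_j$ for a path $p\in P_k$. In each simplex, a solution puts mass only on coordinates where $F$ is smallest. This is Definition 1. ■

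## III. A Second Entry Point and Global Performance

A provider serving two pairs may keep one of them off a fast link in order to protect the other. The following subnetwork isolates this effect.

**Example 1** The subnetwork $\Gamma(l,b)$ has entries $u_1,u_2$, an exit $v$, and three links:

- a *main link* $(u_1,v)$ with latency $l$;
- a link $(u_2,u_1)$ with latency zero;
- a *bypass* $(u_2,v)$ with latency $b$.

Pair 1 is $(u_1,v)$ and must use the main link. Pair 2 is $(u_2,v)$ and has two paths.

Take $l(x)=x$, $b\equiv1.9$, and $f_1=1$. The main link has marginal cost at least 2, so the provider assigns pair 2 to the bypass. Its users see latency $1.9$, although a path of latency 1 exists.

Users deterred in this way may move to other subnetworks and deter further users there. The next result builds such a cascade. As in lower bounds on the price of stability (e.g., [17]), dominance makes the equilibrium unique.

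**Proposition 1** For every $d\ge1$ and $\varepsilon>0$, there is an instance with latencies in $\mathcal L_d$, whose subnetworks have at most two entries and one exit, such that the POR equilibrium $\mathbf x$ is unique and

$$\frac{C(\mathbf x^{SO})}{C(\mathbf x)}\le\frac{C(\mathbf x^{WE})}{C(\mathbf x)}\le(d+1)^{-(d+1)}+\varepsilon .$$

*Proof:* Let $N=d+1$, let $n$ be large, and put $\rho=1-n^{-2}$, $a_i=\rho^{2i}$, and $b_i=N\rho^{2i+1}$. Then

$$Na_{i+1}<b_i<Na_i .$$

For $1\le i\le n$, level $i$ consists of $N$ copies of $\Gamma(a_ix^d,b_i)$. Join the exit of each copy to the first entry of the next copy in that level. Call the route through pair 1 of all $N$ copies *chain $i$*. All joining links, here and below, have latency zero.

One commodity of demand 1 is attached to the two ends of chain 1. Each copy at a level $i<n$ also has its own commodity, of demand $1/N$. Its source has links to the second entry of that copy and to the start of chain $i+1$. Its destination has links from the exit of that copy and from the end of chain $i+1$. All sources and destinations are new nodes. Such a commodity therefore has exactly two routes: pair 2 of its own copy, and chain $i+1$.

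We claim that every chain carries one unit in any equilibrium. This is forced for chain 1. Suppose it holds for chain $i<n$. The main links at level $i$ then have marginal cost at least $Na_i>b_i$, so pair 2 has effective latency $b_i$ there.

At level $i+1$, pair 1 carries at most one unit. A main link with load above 1 would thus carry pair 2 traffic at marginal cost above $Na_{i+1}>b_{i+1}$, which is impossible in an optimized state. Hence chain $i+1$ has effective latency at most $Na_{i+1}<b_i$. All commodities of level $i$ choose it, which proves the claim.

The equilibrium is therefore unique, with cost

$$C(\mathbf x)=N\sum_{i=1}^n a_i\ge Nn\rho^{2n}.$$

Now let $\mathbf y$ send each commodity of demand $1/N$ through pair 2 of its own copy, over the main link. Then

$$C(\mathbf y)\le N(1+1/N)^N+Nn\,N^{-N}.$$

If the bypasses are deleted, all latencies are multiples of $x^d$, so $\sum_j\int_0^{x_j}l_j=C/N$. A Wardrop equilibrium of this reduced network thus minimizes $C$ and costs at most $C(\mathbf y)$. Each main link carries at most $1+1/N$. Since $(1+1/N)^{N-1}<N$, a main link at level $i$ has latency below $b_i$ when $n$ is large. The flow therefore remains a Wardrop equilibrium when the bypasses are restored.

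Thus $C(\mathbf x^{WE})\le C(\mathbf y)$. As $n\to\infty$ we have $\rho^{2n}\to1$, and the result follows. ■

## IV. Efficiency with Polynomial Latencies

We now show that Proposition 1 is the worst case, and we determine the whole range between it and the following known result.

**Proposition 2 ([1, Theorems 1 and 2])** If every subnetwork has one entry and one exit and all latencies lie in $\mathcal L_d$, then the worst-case efficiency of a POR equilibrium is $1-\beta_d$. For $d=1$ this equals $3/4$.

For an optimized state of subnetwork $h$, define

$$\theta^h=C^h(\mathbf x)/M^h,$$

with $\theta^h=1$ if $M^h=0$. By (2) and $l\le l^*$, we have $0<\theta^h\le1$ and $\theta^hM^h=C^h(\mathbf x)$. By (5), the numbers $\theta^h\mu_k$ divide the subnetwork's cost among its users in proportion to marginal cost.

**Definition 2** The *disparity* of a POR equilibrium is the least $\kappa\ge1$ such that $c_k\le\kappa\,\theta^h\mu_k$ for all $h$ and all $k\in K^h$.

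Disparity is measured at the equilibrium, but it can often be bounded in advance. A subnetwork with one pair has $c_k=\theta^h\mu_k$. If the latencies of a subnetwork are nonnegative combinations of monomials with degrees between $d_1$ and $d_2$, then $c_k\le\mu_k/(d_1+1)$ and $\theta^h\ge1/(d_2+1)$. That subnetwork then satisfies Definition 2 with

$$\kappa=\frac{d_2+1}{d_1+1}. \tag{8}$$

Our main theorem contains Proposition 2 as a special case of $\kappa=1$.

**Theorem 1** Let all latencies lie in $\mathcal L_d$, and let the subnetworks have any number of entries and exits. For $1\le\kappa\le d+1$, define

$$E_d(\kappa)=\begin{cases}1-\beta_d\,\kappa^{(d+1)/d},&\text{if }\kappa^{d+1}\le d+1,\\[2pt] \kappa^{-(d+1)},&\text{if }\kappa^{d+1}\ge d+1.\end{cases}$$

(a) Every POR equilibrium of disparity at most $\kappa$ has efficiency at least $E_d(\kappa)$.

(b) Every POR equilibrium has efficiency at least $(d+1)^{-(d+1)}$.

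(c) Both bounds are best possible, for every $d$ and $\kappa$. They are approached in acyclic single-commodity networks in which all routes are available and each subnetwork has at most two entries and one exit.

*Proof:* We use two lemmas. The first is an inequality for one subnetwork, which takes the place of its reduction to a single link. The second turns examples for single subnetworks into inefficient networks.

**Lemma 2** Consider an optimized state of subnetwork $h$, with latencies in $\mathcal L_d$ and $c_k\le\kappa\theta^h\mu_k$ for all $k\in K^h$. For every other state, with traffic matrix $g$ and loads $\mathbf y$, and every $\lambda\in[0,1]$,

$$\lambda\sum_{k\in K^h}g_kc_k\le C^h(\mathbf y)+\beta_d(\lambda\kappa)^{1+1/d}\,C^h(\mathbf x).$$

*Proof of Lemma:* Write $\theta=\theta^h$ and $\sigma=\lambda\min\{\kappa\theta,1\}$, so that $\sigma\le1$. The hypothesis and (5) give $\lambda c_k\le\sigma\mu_k$.

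For $1\le i\le d$, the tangent inequality for $y^{i+1}$ at the point $\sigma^{1/i}x$ gives

$$\sigma(i+1)x^iy\le y^{i+1}+i\sigma^{1+1/i}x^{i+1}\le y^{i+1}+i\sigma^{1+1/d}x^{i+1}.$$

The inequality between the outer terms also holds for $i=0$. Taking nonnegative combinations, we obtain for every $l\in\mathcal L_d$

$$\sigma yl^*(x)\le yl(y)+\sigma^{1+1/d}\,x\,(l^*(x)-l(x)).$$

Sum this over $A^h$, and use (6) and $\sigma\le\lambda\kappa\theta$:

$$\lambda\sum_{k\in K^h}g_kc_k\le C^h(\mathbf y)+(\lambda\kappa\theta)^{1+1/d}\big(M^h-C^h(\mathbf x)\big).$$

Since $\theta M^h=C^h(\mathbf x)$, the last term equals $(\lambda\kappa)^{1+1/d}\theta^{1/d}(1-\theta)C^h(\mathbf x)$. Now apply (4). ■

Take $\mathbf y=\mathbf x^{SO}$, sum Lemma 2 over all subnetworks, and use (7). This gives

$$C(\mathbf x^{SO})\ge\big(\lambda-\beta_d(\lambda\kappa)^{1+1/d}\big)\,C(\mathbf x).$$

If $\kappa^{d+1}\le d+1$, choose $\lambda=1$. Otherwise choose $\lambda=(d+1)\kappa^{-(d+1)}$, for which $\beta_d(\lambda\kappa)^{1+1/d}=d\kappa^{-(d+1)}$. This proves (a). By (8), disparity never exceeds $d+1$, so (b) follows.

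The next lemma holds for all standard latencies. We write $z_+=\max\{z,0\}$.

**Lemma 3** Take a finite list of acyclic subnetworks, each with one exit. Give each an optimized state and a second, arbitrary state. Let $f$ and $c$ collect the traffic matrices and effective latencies of the optimized states. Let $g$ collect the traffic matrices of the second states, and let $S$ be their total cost. Put

$$L=\sum_kf_kc_k,\qquad D=\sum_kg_kc_k,$$

and assume $L>0$. For every $\varepsilon>0$, there is an acyclic single-commodity instance, with all routes available, built from copies of these subnetworks and unmanaged links of constant latency. It has a POR equilibrium in which each copy is in its given optimized state and whose efficiency is at most

$$\frac{S+(L-D)_+}{L}+\varepsilon .$$

*Proof of Lemma:* We place copies along a line so that all routes have the same effective latency. Fix $\delta>0$. Let $a_k=\lfloor c_k/\delta\rfloor+1$, $B=\max_ka_k$, $n\ge B$, and $T=(n+B)\delta$. Create a source $s$, a destination $t$, and nodes $v_i$ for $1-B\le i\le n$.

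For each $i=1,\dots,n$, insert a new copy of every listed subnetwork, with its exit at $v_i$. For each pair $k$ of such a copy, add an *access link* from $v_{i-a_k}$ to the entry of $k$, with latency $a_k\delta-c_k\in(0,\delta]$. Finally, add:

- links $(s,v_i)$ with latency $(i+B)\delta$, for $i\le0$;
- links $(v_i,t)$ with latency $(n-i)\delta$, for $i>n-B$;
- a direct link $(s,t)$ with latency $T$.

When the copies are in their optimized states, each step from $v_{i-a_k}$ to $v_i$ has effective latency $a_k\delta$. Every route from $s$ to $t$ then has effective latency exactly $T$.

Given a nonnegative vector $q$, send $q_k$ units through every copy of pair $k$ and its access link. A node $v_i$ with $i\ge1$ receives $\sum_kq_k$ and emits $\sum_{k:\,i+a_k\le n}q_k$. These amounts agree for $i\le n-B$. For larger $i$, send the surplus to $t$. Supply the nodes with $i\le0$ from $s$. Exactly $a_k$ copies of pair $k$ are fed from these nodes, so we obtain an $s$–$t$ flow of value $\sum_ka_kq_k$. It decomposes into routes because the network is acyclic.

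Let the demand be $X=\sum_ka_kf_k$. The choice $q=f$, with the optimized states, is a POR equilibrium of cost $XT$.

The choice $q=g$, with the second states, has value $Y=\sum_ka_kg_k$. If $Y>X$, scale this flow down, which does not increase its cost. If $Y<X$, send the remainder over the direct link. In either case,

$$C(\mathbf x^{SO})\le n\Big(S+\delta\sum_kg_k\Big)+2B\delta Y+T(X-Y)_+ .$$

Divide by $XT$ and let $n\to\infty$. The right side tends to

$$\frac{S+\delta\sum_kg_k+(\delta X-\delta Y)_+}{\delta X}.$$

As $\delta\to0$, we have $\delta X\to L$ and $\delta Y\to D$. ■

To prove (c), fix $\xi>0$ and consider $\Gamma(x^d,b)$ with

$$b(x)=\frac{(d+1)(\kappa-1)}{d}+\frac{d+1-\kappa}{d}\Big(\frac x\xi\Big)^d .$$

Then $b\in\mathcal L_d$, $b(\xi)=\kappa$, and $b^*(\xi)=d+1$. Let $f=(1,\xi)$, with pair 2 on the bypass. Both paths of pair 2 have marginal cost $d+1$, so this state is optimized. By strict convexity, it is the provider's only optimal choice. We have $c=(1,\kappa)$, $\mu=(d+1,d+1)$, and $\theta\ge1/(d+1)$. Hence $c_k\le\kappa\theta\mu_k$ for both pairs.

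For the second state take $g=(0,y)$, routed over the main link. Then $L=1+\xi\kappa$, $D=\kappa y$, and $S=y^{d+1}$. Apply Lemma 3 and let $\xi\to0$. The infimum of the efficiency over equilibria of disparity at most $\kappa$ is therefore at most

$$y^{d+1}+(1-\kappa y)_+ .$$

If $\kappa^{d+1}\le d+1$, choose $y=(\kappa/(d+1))^{1/d}$. Then $\kappa y\le1$, and the expression equals $1-dy^{d+1}=E_d(\kappa)$. Otherwise choose $y=1/\kappa$, which again gives $E_d(\kappa)$. The case $\kappa=d+1$ shows that (b) is best possible. ■

For example, suppose that all latencies are affine and that every subnetwork with several pairs has linear latencies. By (8) the disparity is one, so the efficiency is at least $3/4$. This case is treated in [1, Section V] under the added assumption that each commodity has a unique entry to and exit from the subnetwork.

## V. Efficiency with General Latencies

Lemma 3 also identifies the worst case beyond polynomials. For a class $\mathcal L$ and $\lambda\in[0,1]$, define

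$$e(\lambda)=\inf\left\{\lambda+\frac{yl(y)-\lambda yl^*(x)}{xl(x)}\right\},\qquad \eta(\mathcal L)=\sup_{0\le\lambda\le1}e(\lambda),$$

where the infimum is over admissible triples. Note that $e(0)=0$.

**Theorem 2** Let $\mathcal L$ be a class of standard latencies containing the nonnegative constants. The infimum of the efficiency over all POR equilibria with latencies in $\mathcal L$ equals $\eta(\mathcal L)$. It is unchanged if we allow only acyclic single-commodity networks whose subnetworks have at most two entries and one exit.

*Proof:* Fix $\lambda$ with $e(\lambda)>-\infty$. For all $l\in\mathcal L$ and $x,y\ge0$,

$$\lambda yl^*(x)\le yl(y)+(\lambda-e(\lambda))\,xl(x).$$

This follows from the definition if $xl(x)>0$, and from (2) otherwise. For an equilibrium $\mathbf x$ and $\mathbf y=\mathbf x^{SO}$, relations (5)–(7) give

$$\lambda C(\mathbf x)\le\lambda\sum_jy_jm_j\le C(\mathbf y)+(\lambda-e(\lambda))\,C(\mathbf x).$$

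Hence the efficiency is at least $\eta(\mathcal L)$.

Conversely, let $r>\eta(\mathcal L)$. For an admissible triple $\tau=(l,x,y)$, put

$$L_\tau=xl(x),\qquad S_\tau=yl(y)/L_\tau,\qquad D_\tau=yl^*(x)/L_\tau .$$

For each $\lambda\in[0,1]$, some $\tau$ satisfies $S_\tau+\lambda(1-D_\tau)<r$. This condition is open in $\lambda$, so finitely many triples suffice for all $\lambda$. The minimax theorem for finite games gives a probability vector $\omega$ on these triples with

$$\sum_\tau\omega_\tau S_\tau+\Big(1-\sum_\tau\omega_\tau D_\tau\Big)_+=\max_{0\le\lambda\le1}\sum_\tau\omega_\tau\big(S_\tau+\lambda(1-D_\tau)\big)<r. \tag{9}$$

For each of these triples, take $n_\tau$ copies of $\Gamma(l,b_\tau)$, where $b_\tau$ is a constant with $0\le b_\tau<l^*(x)$. At $f=(x,0)$, the only optimized state assigns pair 2 to the bypass, so $c=(l(x),b_\tau)$. For the second state take $g=(0,y)$, routed over the main link.

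Choose the integers $n_\tau$ so that $n_\tau L_\tau/\sum_{\tau'}n_{\tau'}L_{\tau'}$ tends to $\omega_\tau$, and let $b_\tau$ tend to $l^*(x)$. The quantity $(S+(L-D)_+)/L$ of Lemma 3 then tends to the left side of (9). The lemma therefore yields an equilibrium with efficiency below $r$. ■

**Corollary 1** Let $\mathcal L$ be as in Theorem 2.

(a) If $\gamma>1$ and $l^*\le\gamma l$ for all $l\in\mathcal L$, then $\eta(\mathcal L)\ge\gamma^{-\gamma}$.

(b) We have $\eta(\mathcal L)>0$ if and only if $\beta(\mathcal L)<1$.

*Proof:* (a) Take $\lambda=\gamma^{1-\gamma}$. The function $yl(y)-\lambda yl^*(x)$ is nondecreasing for $y\ge x$, so it suffices to consider $y=ux$ with $0\le u\le1$. The hypothesis makes $xl(x)/x^\gamma$ nonincreasing, so $yl(y)\ge u^\gamma xl(x)$. Thus

$$e(\lambda)\ge\min_{0\le u\le1}\,(\lambda+u^\gamma-\lambda\gamma u)=\gamma^{-\gamma},$$

with the minimum at $u=1/\gamma$.

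(b) Write $\beta=\beta(\mathcal L)$. Pigou networks with unmanaged links show that $\eta(\mathcal L)\le1-\beta$. Now suppose $\beta<1$, and let $\alpha=(1+\beta)/2$, $x>0$, and $z=x/\alpha$. Inequality (3), applied to $xl(z)$, gives $(\alpha-\beta)zl(z)\le xl(x)$. Inequality (1) gives $zl(z)\ge(1-\alpha)xl^*(x)$. Hence $l^*\le4l/(1-\beta)^2$, and (a) applies. ■

## VI. Partially Optimal Routing with Revenue-Neutral Charges

Theorem 1 attributes the additional loss to disparity, which suggests a remedy. Let provider $h$ charge each unit of traffic on pair $k$ the amount

$$\theta^h\mu_k-c_k ,$$

measured in units of latency. Negative amounts are rebates. The charge depends only on the state of the provider's own subnetwork. By (5) it raises zero revenue, and it vanishes if the subnetwork has one pair. Users of pair $k$ now perceive the cost $\theta^h\mu_k$, which is Wang's price [14] for the provider's optimal cost function.

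A *charged equilibrium* is defined as in Definition 1, with $\theta^h\mu_k$ in place of $c_k$. The social cost remains total latency.

**Theorem 3** Let all latencies lie in a class $\mathcal L$ of standard functions, and let the subnetworks have any number of entries and exits.

(a) A charged equilibrium exists.

(b) Let $\mathbf x$ be a charged equilibrium, or a POR equilibrium of disparity one. Then $\mathbf x$ has efficiency at least $1-\beta(\mathcal L)$. Moreover, $C(\mathbf x)$ is at most the optimal cost of routing twice the demands.

(c) If $\mathcal L$ contains the nonnegative constants, the bound $1-\beta(\mathcal L)$ is best possible. No charges that raise zero revenue in each subnetwork guarantee an equilibrium of higher efficiency on all instances.

*Proof:* For (a), extend the set $Z$ in Lemma 1 by a coordinate $\vartheta^h\in[0,1]$ for each subnetwork. Let the corresponding coordinate of $F$ be $\vartheta^hM^h-C^h(\mathbf x)$, and use $\vartheta^h\mu_k$ in the route costs. Since $0\le C^h(\mathbf x)\le M^h$, every solution satisfies $\vartheta^hM^h=C^h(\mathbf x)$. Thus $\vartheta^h=\theta^h$ whenever $M^h>0$.

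If $M^h=0$, then (5) shows that every used pair in $K^h$ has $\mu_k=0$. Raising $\vartheta^h$ to $\theta^h=1$ leaves the costs of used routes unchanged and lowers no other cost. The flow is therefore a charged equilibrium.

For (b), we show that the scaled marginal costs are dominated by the actual latencies at some load vector of no greater cost. That vector need not be a flow.

**Lemma 4** For every optimized state of subnetwork $h$, there are numbers $w_j\ge0$, $j\in A^h$, such that

$$\theta^hm_j\le l_j(w_j)\quad\text{for all }j\in A^h,\qquad \sum_{j\in A^h}w_jl_j(w_j)\le C^h(\mathbf x).$$

*Proof of Lemma:* Write $\theta=\theta^h$. If $\theta=1$, then $x_j(m_j-l_j(x_j))=0$ for every $j$. Since $l_j^*(0)=l_j(0)$, this gives $m_j=l_j(x_j)$, and we take $w_j=x_j$.

Suppose $\theta<1$. If $l_j(0)\ge\theta m_j$, take $w_j=0$. Otherwise $m_j>0$, and (1) gives $\liminf_{w\to\infty}l_j(w)\ge m_j>\theta m_j$. By continuity, we can choose $w_j$ with $l_j(w_j)=\theta m_j$. Substituting $y=w_j$ in (1) yields

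$$(1-\theta)m_jw_j\le x_j\big(m_j-l_j(x_j)\big).$$

In both cases, therefore,

$$w_jl_j(w_j)\le\frac{\theta}{1-\theta}\,x_j\big(m_j-l_j(x_j)\big).$$

The right sides sum to $\frac{\theta}{1-\theta}\big(M^h-C^h(\mathbf x)\big)=C^h(\mathbf x)$. ■

In both cases of (b), users perceive costs $\hat c_k\le\theta^h\mu_k$ with $\sum_kf_k\hat c_k=C(\mathbf x)$. Let $\mathbf y$ route $\nu$ times the demands, with traffic matrix $g$. The equilibrium condition, followed by (6), Lemma 4, and (3), gives

$$\nu\,C(\mathbf x)\le\sum_kg_k\hat c_k\le\sum_jy_jl_j(w_j)\le C(\mathbf y)+\beta(\mathcal L)\,C(\mathbf x).$$

Taking $\nu=1$ proves the efficiency bound. Taking $\nu=2$ and using $\beta(\mathcal L)\le1$ proves the second claim.

For (c), take a Pigou network with demand $x$, and let each link be its own subnetwork. Zero revenue forces a zero charge on every used link. If only one link is used, the cost is $xl(x)$. If both are used, their latencies are equal, and the cost is again $xl(x)$. Placing $y\le x$ units on the variable link instead costs $xl(x)-y(l(x)-l(y))$. Triples with $y>x$ do not affect $\beta(\mathcal L)$, so the efficiency in these networks approaches $1-\beta(\mathcal L)$. ■

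The second claim in (b) extends the bicriteria bound of Roughgarden and Tardos [2]. With single entry-exit subnetworks the charges vanish, so (b) also extends Proposition 2 to every standard class. Theorem 2 of [1] additionally admits nonnegative polynomials with negative coefficients; Theorem 3 covers those that are standard.

## VII. Concluding Remarks

When providers respect the exits that users select, the efficiency of partially optimal routing can be determined exactly without restricting the number of border points. For polynomials with nonnegative coefficients, it falls from the selfish routing value $1-\beta_d$ to $(d+1)^{-(d+1)}$ as disparity grows. A second entry point is enough to approach the lower value, even with a unique equilibrium. Revenue-neutral charges inside each subnetwork remove this additional worst-case loss.

Several questions remain open:

1. What is the exact bound when both the number of pairs per subnetwork and the number of subnetworks on a route are bounded?
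2. How much of the gain in Theorem 3 can be obtained by packet scheduling, without payments?
3. Which limits on a provider's freedom to choose exits are enough to keep the loss bounded?
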